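\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Sparse CCA via Iterative Thresholding:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) looks for a few variables in each of two large sets that carry the dependence between the sets. Chen, Gao, Ren and Zhou proposed the CAPIT procedure for this task and derived its rate of convergence by coupling the iterates with an oracle sequence. In this paper, we prove their theorem from one concentration bound and two short deterministic lemmas. The proof needs no oracle sequence, no perturbation theory for singular vectors and no convergence analysis of the power method. It gives the rate for all iterations simultaneously, where the original theorem covers a bounded number of them.
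\end{abstract}

\section{Introduction}

Many studies record two long vectors of measurements, $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$, on the same subjects. Canonical correlation analysis \citep{hotelling} summarizes their dependence by the directions $(\theta,\eta)$ for which $\theta^TX$ and $\eta^TY$ are most correlated. When the dimensions exceed the sample size, some structure is needed, and it is common to assume that these directions are sparse.

\citet{cgrz} proposed to multiply the data by estimated precision matrices and to run a thresholded power method on the resulting cross-covariance matrix. They named the procedure CAPIT. Their main result, Theorem 4.1, bounds its squared error over weak $l_q$ balls by a multiple of $s(\log p/n)^{1-q/2}$, which is the minimax rate, plus a term due to the precision estimators. Their proof adapts the oracle sequence method of \citet{ma}, which \citet{ymb} also use for the sparse singular value decomposition (SVD). One runs the algorithm on the unknown set of strong coordinates, shows that this run approaches the singular vectors of the corresponding submatrix, compares those vectors with the truth, and finally shows that the actual run agrees with the oracle run. For CAPIT this takes seventeen lemmas and three propositions. We know of no other proof of the theorem. Later optimality results for sparse CCA \citep{gmrz,gmz,tan,gaoma} concern different estimators.

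Our proof does not try to show that thresholding removes every weak coordinate. It only limits the number that survive. Call a unit vector \emph{good} if it is sparse and its inner product with the target direction is at least $1/2$ in magnitude. The signal has rank one, so multiplication by a good vector returns an exact multiple of the other target, plus noise. If the noise matrix is small on all sparse blocks, only a few coordinates of this noise can reach the threshold. The next iterate is therefore good, and it already attains the desired rate. All that is asked of the initializer is that it be good, and this follows from the definition of the largest singular value.

The ingredients have close precedents. \citet{yz} analyzed the truncated power method through the spectral norms of sparse blocks of the noise. For rank-one CCA with identity marginal covariances and exactly sparse directions, \citet{xwe} use the same type of noise event and measure a selected block by the signal energy it captures. Their Corollary 2 shows that one truncated step turns constant alignment into the optimal rate. Both methods keep a prescribed number of coordinates, so their iterates are sparse by design. CAPIT is not given the sparsity, and its target is only close to a weak $l_q$ ball. The idea that thresholding at a prescribed level keeps the iterates sparse, because false selections can be counted, is used for linear regression by \citet[Theorem 1]{ndaoud}. We measure sparsity by the ideal risk of \citet{dj}. Finally, \citet{zyx} point out that the oracle method reaches only finitely many iterations, and they obtain guarantees for the limit of a related sparse PCA iteration.

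The contribution of this paper is to combine these ideas into a short and complete proof for CAPIT. Sections \ref{sec:model} and \ref{sec:method} recall the model and the procedure, Section \ref{sec:theory} states the theorem, and Section \ref{sec:proof} deduces it from three lemmas. The lemmas are proved in Appendices \ref{app:noise}--\ref{app:step}, quoting only a chi-squared tail bound and the covering number of a sphere. Appendix \ref{app:examples}, which is not part of the proof, treats two boundary cases in which the original wording of the theorem is false.

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A vector is $r$-sparse if it has at most $r$ nonzero coordinates. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere, and $M_{J_1J_2}$ is the submatrix of $M$ with rows $J_1$ and columns $J_2$. We write $\vee$ and $\wedge$ for maximum and minimum. Throughout,
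\[
p=p_1\vee p_2\ge 2,\qquad \epsilon=\sqrt{\frac{\log p}{n}},
\]
and limits are taken as $n\to\infty$.

\section{The Sparse CCA Model}\label{sec:model}

We observe $2n$ independent copies $(X_l,Y_l)$ of a pair that follows the single canonical pair model of \citet{cgrz},
\[
\begin{pmatrix}X\\ Y\end{pmatrix}\sim N\left(0,
\begin{pmatrix}\Sigma_1&\lambda\Sigma_1\theta\eta^T\Sigma_2\\
\lambda\Sigma_2\eta\theta^T\Sigma_1&\Sigma_2\end{pmatrix}\right).
\]
Here $\Sigma_1$ and $\Sigma_2$ are positive definite, $\theta^T\Sigma_1\theta=\eta^T\Sigma_2\eta=1$, and $\lambda\in(0,1]$ is the canonical correlation.

\section{Methodology}\label{sec:method}

CAPIT uses the last $n$ observations to build estimators $\hat\Omega_1,\hat\Omega_2$ of $\Sigma_1^{-1},\Sigma_2^{-1}$. From the first $n$ it forms
\[
\hat A=\frac1n\sum_{l=1}^n\tilde X_l\tilde Y_l^T,\qquad
\tilde X_l=\hat\Omega_1X_l,\quad \tilde Y_l=\hat\Omega_2Y_l .
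\]
Given the last $n$ observations, the pairs $(\tilde X_l,\tilde Y_l)$ are i.i.d.\ centered Gaussian vectors, and $\hat A$ has mean $\lambda\alpha\beta^T$, where
\[
\alpha=\hat\Omega_1\Sigma_1\theta,\qquad \beta=\hat\Omega_2\Sigma_2\eta .
\]

\subsection{Iterative Thresholding}

Let $T$ be any thresholding rule such that
\begin{equation}\label{eq:T}
|T(x,\gamma)_i-x_i|\le\gamma,\qquad T(x,\gamma)_i=0\ \text{ if }|x_i|<\gamma .
\end{equation}
Hard and soft thresholding are examples. With $\gamma_1=c_1\epsilon$ and $\gamma_2=c_2\epsilon$, the iterates for $k\ge1$ are
\begin{equation}\label{eq:iter}
\alpha^{(k)}=\frac{T(\hat A\beta^{(k-1)},\gamma_1)}{\|T(\hat A\beta^{(k-1)},\gamma_1)\|},\qquad
\beta^{(k)}=\frac{T(\hat A^T\alpha^{(k)},\gamma_2)}{\|T(\hat A^T\alpha^{(k)},\gamma_2)\|}.
\end{equation}

\subsection{Initialization by Coordinate Thresholding}

Select the rows and columns that contain a large entry:
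\begin{equation}\label{eq:B}
B_1=\{i:|\hat A_{ij}|\ge t_{ij}\epsilon\text{ for some }j\},\qquad
B_2=\{j:|\hat A_{ij}|\ge t'_{ij}\epsilon\text{ for some }i\}.
\end{equation}
The starting point $(\alpha^{(0)},\beta^{(0)})$ is any leading pair of unit singular vectors of $\hat A_{B_1B_2}$, extended by zeros. The case $t'_{ij}=t_{ij}$ is the one analyzed by \citet{cgrz}; see Remark \ref{rem:reading}.

\section{Statistical Properties}\label{sec:theory}

The assumptions and the loss are those of \citet{cgrz}.

\medskip\noindent\textbf{Assumption A - Sparsity.}
For a fixed $q\in[0,2)$, the $k$-th largest coordinates in magnitude obey $|\theta_{(k)}|^q\vee|\eta_{(k)}|^q\le s/k$ for all $k$, with $0^0=0$. Moreover $s=o\big((n/\log p)^{1/2-q/4}\big)$, that is, $s\epsilon^{1-q/2}\to0$.

\medskip\noindent\textbf{Assumption B - Nuisance Parameters.}
For positive constants $w,W,C_\lambda$, the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[w,W]$, and $\lambda\ge C_\lambda$. For some sequence $\xi_n\to0$, the event
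\begin{equation}\label{eq:xi}
\|\hat\Omega_1\Sigma_1-I\|\vee\|\hat\Omega_2\Sigma_2-I\|\le\xi_n
\end{equation}
has probability $1-O(p^{-2})$.

\medskip\noindent\textbf{Loss Function.}
For nonzero $x$ and $y$, let
\[
L(x,y)=\sqrt2\,\sin\angle(x,y)=\left\|\frac{xx^T}{\|x\|^2}-\frac{yy^T}{\|y\|^2}\right\|_F .
\]
The second form shows that $L$ satisfies the triangle inequality. Since $\|y\|\sin\angle(x,y)$ is the distance from $y$ to the line spanned by $x$,
\begin{equation}\label{eq:sin}
\sin\angle(x,y)\le\|x-y\|/\|y\| .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions A and B hold, and let all of $t_{ij},t'_{ij},c_1,c_2$ lie in $[120/w,\bar c]$, where $\bar c$ is an arbitrary constant. Then for large $n$, with probability at least $1-O(p^{-2})$, the initializer and the iterates \eqref{eq:iter} are well defined, and for all $k\ge1$,
\[
L(\alpha^{(k)},\theta)^2\vee L(\beta^{(k)},\eta)^2\le
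C\left(s\Big(\frac{\log p}{n}\Big)^{1-q/2}
+\|(\hat\Omega_1\Sigma_1-I)\theta\|^2\vee\|(\hat\Omega_2\Sigma_2-I)\eta\|^2\right).
\]
The constant $C$ depends only on $q,w,W,C_\lambda$ and $\bar c$.
\end{thm}

Theorem 4.1 of \citet{cgrz} asserts this bound for sufficiently large thresholding constants and for $k\le K=O(1)$.

\begin{remark}\label{rem:reading}
On two points we follow the proof in \citet{cgrz} rather than the wording. First, their Assumption A lists the endpoint $q=2$, although their proof divides by $2-q$. Second, their Algorithm 2 displays $\sqrt{\log p_1/n}$ and $\sqrt{\log p_2/n}$ in place of $\epsilon$ in \eqref{eq:B}, although their proof uses $\epsilon$. Theorem \ref{thm:main} covers the displayed levels too when $\log p_1\asymp\log p_2$, since the ratios can be absorbed in $t_{ij}$ and $t'_{ij}$. Appendix \ref{app:examples} shows that the conclusion can fail at $q=2$, and that it can fail for the displayed levels when the logarithms are not comparable.
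\end{remark}

\section{Proof of Main Theorem}\label{sec:proof}

We fix a value of the last $n$ observations for which \eqref{eq:xi} holds. Probabilities are conditional on this value, and all estimates are uniform in it. We take $n$ large. The constant $C$, and those implicit in $\asymp$, depend only on $q,w,W,C_\lambda,\bar c$ and may change between occurrences.

\subsection{Normalization and Effective Sparsity}

Put $\Delta=\|\alpha-\theta\|\vee\|\beta-\eta\|$, so that the claimed bound is $C(s\epsilon^{2-q}+\Delta^2)$. The norms $\|\theta\|$ and $\|\eta\|$ lie in $[W^{-1/2},w^{-1/2}]$, and $\Delta\le\xi_nw^{-1/2}\to0$. Hence $\|\alpha\|$, $\|\beta\|$ and $d=\lambda\|\alpha\|\|\beta\|$ are all $\asymp1$. Write
\[
M=\hat A/d=ab^T+E,\qquad a=\alpha/\|\alpha\|,\quad b=\beta/\|\beta\|,
\]
so that $E$ has mean zero. Dividing $\hat A$, the thresholded vectors and all thresholding levels by $d$ preserves \eqref{eq:T} and leaves the iterates unchanged. We may thus run the procedure on $M$, with all levels in $[3\delta,\Gamma]$, where
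\[
\delta=\frac{40\,\epsilon}{wd}\asymp\epsilon,\qquad \Gamma=\frac{\bar c\,\epsilon}{d}\asymp\epsilon .
\]
For $t>0$ define
\[
\rho_t(x)=\Big(\sum_i x_i^2\wedge t^2\Big)^{1/2},\qquad
\rho(t)=\rho_t(a)\vee\rho_t(b),\qquad
m=\big\lceil\rho(\delta)^2/\delta^2\big\rceil .
\]
The integer $m\ge1$ is the effective sparsity, and it is nonrandom under our conditioning. Let $H_1=\{i:|a_i|\ge\delta\}$ and $H_2=\{j:|b_j|\ge\delta\}$. Since $\rho_\delta(a)^2=\delta^2|H_1|+\|a_{H_1^c}\|^2$, and likewise for $b$,
\begin{equation}\label{eq:H}
|H_1|\vee|H_2|\le m,\qquad \|a_{H_1^c}\|\vee\|b_{H_2^c}\|\le\delta\sqrt m .
\end{equation}

\subsection{Outline of Proof}

A unit vector $u$ is \emph{good for $a$} if it is $2m$-sparse and $|a^Tu|\ge1/2$. Vectors good for $b$ are defined in the same way. There are three steps.
\begin{enumerate}
\item The noise $E$ is small on pairs of sparse vectors.
\item The initializer is good.
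\item One update turns a good vector into a good vector with error $O(\epsilon\sqrt m)$.
\end{enumerate}

\subsection{Preparatory Lemmas}

Each step is one lemma, and only the first involves probability. Let $\mathcal E_r$ be the event that
\[
|u^TEv|\le\delta\sqrt r\quad\text{for all $r$-sparse unit vectors $u$ and $v$.}
\]

\begin{lemma}\label{lem:noise}
If $r\ge1$ is an integer and $10\epsilon\sqrt r<1$, then $\mathbb P(\mathcal E_r)\ge1-4p^{-2}$.
\end{lemma}

In the other two lemmas we assume that $\mathcal E_1$ and $\mathcal E_{2m}$ occur and that
\begin{equation}\label{eq:small}
\Gamma\sqrt m\le1/8,\qquad \rho\big(\sqrt{2\Gamma}\big)\le1/2 .
\end{equation}

\begin{lemma}\label{lem:init}
The sets $B_1,B_2$ are nonempty, $\alpha^{(0)}$ is good for $a$, and $\beta^{(0)}$ is good for $b$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $v$ be good for $b$, and let $y=T(Mv,\gamma)$ with $\gamma\in[3\delta,\Gamma]$. Then $y\ne0$, the vector $y/\|y\|$ is good for $a$, and $\sin\angle(y,a)\le6\Gamma\sqrt m$. The same holds with $(M,a,b)$ replaced by $(M^T,b,a)$.
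\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Assumption A, at most $sx^{-q}$ coordinates of $\theta$ exceed $x>0$ in magnitude. Thus
\[
\rho_t(\theta)^2=\int_0^t2x\,\#\{i:|\theta_i|>x\}\,dx\le\frac{2}{2-q}\,st^{2-q}.
\]
From $|\alpha_i|\wedge t\le(|\theta_i|\wedge t)+|\alpha_i-\theta_i|$ we get $\rho_t(\alpha)\le\rho_t(\theta)+\Delta$. Also $\rho_t(a)=\rho_{t\|\alpha\|}(\alpha)/\|\alpha\|$. The same applies to $\eta,\beta,b$, so
\[
\rho(t)^2\le C(st^{2-q}+\Delta^2)\qquad\text{for all }t>0 .
\]
We use this at three values of $t$. At $t=1$ the left side equals $1$, so $s$ is bounded away from zero, and Assumption A forces $\epsilon\to0$. In particular $\epsilon^2\le Cs\epsilon^{2-q}$. At $t=\delta$ and $t=\sqrt{2\Gamma}$ we then obtain
\begin{align}
\Gamma^2m\le C\big(\rho(\delta)^2+\delta^2\big)&\le C(s\epsilon^{2-q}+\Delta^2)\to0,\label{eq:rate}\\
\rho\big(\sqrt{2\Gamma}\big)^2&\le C(s\epsilon^{1-q/2}+\Delta^2)\to0.\notag
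\end{align}
Hence \eqref{eq:small} holds and $\epsilon\sqrt m\to0$. By Lemma \ref{lem:noise}, $\mathbb P(\mathcal E_1\cap\mathcal E_{2m})\ge1-8p^{-2}$.

On this event $\beta^{(0)}$ is good by Lemma \ref{lem:init}. Lemma \ref{lem:step} shows in turn that $\alpha^{(1)},\beta^{(1)},\alpha^{(2)},\dots$ are well defined and good, and it bounds their angles with $a$ and $b$. Together with \eqref{eq:sin}, this gives for every $k\ge1$
\[
L(\alpha^{(k)},\theta)\le L(\alpha^{(k)},a)+L(\alpha,\theta)\le\sqrt2\,\big(6\Gamma\sqrt m+W^{1/2}\Delta\big),
\]
and the same bound for $L(\beta^{(k)},\eta)$. Squaring and applying \eqref{eq:rate} yields the stated inequality. Since \eqref{eq:xi} has probability $1-O(p^{-2})$, averaging over the last $n$ observations finishes the proof.
\end{proof}

\begin{remark}
The levels can be computed from the data. The number $\hat\omega=\|\hat\Omega_1\|\vee\|\hat\Omega_2\|$ is fixed by the conditioning. By \eqref{eq:xi}, $\hat\omega\asymp1$, and the covariance matrices of $\tilde X_l$ and $\tilde Y_l$ have norm at most $2\hat\omega$. So $\hat\omega$ can replace $1/w$ in $\delta$ and in Appendix \ref{app:noise}, and the theorem holds with $t_{ij}=t'_{ij}=c_1=c_2=120\hat\omega$. We have not optimized the factor $120$, which is larger than the numerical factors in Section 7.2 of \citet{cgrz}.
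\end{remark}

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

This is the usual net argument. It uses two textbook facts. First, $\mathbb P(|\chi_n^2/n-1|>x)\le2e^{-nx^2/8}$ for $0<x<1$ \citep[Example 2.11]{wainwright}. Second, the unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points \citep[Corollary 4.2.13]{vershynin}.

\begin{proof}
By \eqref{eq:xi}, the matrix $\mathrm{Cov}(\tilde X_l)=(\hat\Omega_1\Sigma_1)\Sigma_1^{-1}(\hat\Omega_1\Sigma_1)^T$ has norm at most $2/w$, and so does $\mathrm{Cov}(\tilde Y_l)$. Fix unit vectors $u,v$. The variables $g_l^\pm=(u^T\tilde X_l\pm v^T\tilde Y_l)/2$ are centered Gaussian, their two variances add up to at most $2/w$, and
\[
u^T\hat Av=\frac1n\sum_{l=1}^n(g_l^+)^2-\frac1n\sum_{l=1}^n(g_l^-)^2 .
\]
Apply the chi-squared bound to each sum with $x=10\epsilon\sqrt r$. Except with probability $4p^{-12.5r}$,
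\begin{equation}\label{eq:fixed}
|u^TEv|\le\frac{2x}{wd}=\frac{\delta\sqrt r}{2}.
\end{equation}
For each set $J_1$ of $r\wedge p_1$ rows and each set $J_2$ of $r\wedge p_2$ columns, take $1/4$-nets of the unit vectors supported on $J_1$ and on $J_2$. This gives at most $(9p)^{2r}\le p^{10r}$ pairs $(u,v)$ in total. So \eqref{eq:fixed} holds for all of them with probability at least $1-4p^{-2}$. Moving the leading singular vectors of $E_{J_1J_2}$ to their nearest net points then gives $\|E_{J_1J_2}\|\le\frac12\delta\sqrt r+\frac12\|E_{J_1J_2}\|$ for all $J_1,J_2$. This is $\mathcal E_r$.
\end{proof}

\section{Analysis of the Initializer}\label{app:init}

\begin{proof}[Proof of Lemma \ref{lem:init}]
On $\mathcal E_1$ all entries of $E$ are at most $\delta$ in magnitude. If $i\notin H_1$ or $j\notin H_2$, then $|M_{ij}|<2\delta$, which is below every level. Thus $B_1\subset H_1$ and $B_2\subset H_2$. By \eqref{eq:H} these sets have at most $m$ elements.

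Let $S_1=\{i:|a_i|\ge\sqrt{2\Gamma}\}$ and $S_2=\{j:|b_j|\ge\sqrt{2\Gamma}\}$. By \eqref{eq:small}, $\|a_{S_1^c}\|$ and $\|b_{S_2^c}\|$ are at most $1/2$. So $\|a_{S_1}\|\|b_{S_2}\|\ge3/4$, and both sets are nonempty. On $S_1\times S_2$ we have $|M_{ij}|\ge2\Gamma-\delta\ge\Gamma$. Thus $S_1\subset B_1$ and $S_2\subset B_2$.

On $\mathcal E_{2m}$ we have $\|E_{B_1B_2}\|\le\delta\sqrt{2m}\le1/8$. Since $|\alpha^{(0)T}M\beta^{(0)}|=\|M_{B_1B_2}\|$,
\[
|a^T\alpha^{(0)}|\,|b^T\beta^{(0)}|\ \ge\ \|M_{B_1B_2}\|-\tfrac18\ \ge\ \|a_{B_1}\|\|b_{B_2}\|-\tfrac14\ \ge\ \tfrac12 .
\]
Each factor on the left is at most $1$, so each is at least $1/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
Write $Mv=\mu a+z$ with $\mu=b^Tv$ and $z=Ev$, so that $1/2\le|\mu|\le1$. Let $R$ index the $m\wedge p_1$ coordinates of $z$ that are largest in magnitude, and put $J=H_1\cup R$. Then $|J|\le2m$ by \eqref{eq:H}, so $\mathcal E_{2m}$ gives $\|z_J\|\le\delta\sqrt{2m}$.

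If $i\notin J$, then $mz_i^2\le\|z_R\|^2\le2m\delta^2$ and $|a_i|<\delta$. Hence $|(Mv)_i|<(1+\sqrt2)\delta<\gamma$, and $y_i=0$. Therefore $y$ is $2m$-sparse, and
\[
y-\mu a=(y-Mv)_J+z_J-\mu a_{J^c}.
\]
By \eqref{eq:T}, \eqref{eq:H} and \eqref{eq:small},
\[
\|y-\mu a\|\le\Gamma\sqrt{2m}+\delta\sqrt{2m}+\delta\sqrt m\le3\Gamma\sqrt m<|\mu| .
\]
So $y\neq0$, and \eqref{eq:sin} gives $\sin\angle(y,a)\le6\Gamma\sqrt m\le3/4$. It follows that $|a^Ty|/\|y\|\ge\sqrt7/4>1/2$. The hypotheses are unchanged by transposition, which proves the last assertion.
\end{proof}

\section{Two Boundary Cases}\label{app:examples}

We justify the last sentence of Remark \ref{rem:reading}. In both examples $\hat\Omega_i=\Sigma_i^{-1}$, $\lambda=1/2$ and $p=\lceil e^{\sqrt n}\rceil$, so that $\epsilon\sim n^{-1/4}$. The thresholding constants are arbitrary in $[120/w,\bar c]$. Lemma \ref{lem:noise} does not use Assumption A. With $r=1$ it shows that, with probability tending to one,
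\begin{equation}\label{eq:entry}
\max_{i,j}|\hat A_{ij}-\lambda\theta_i\eta_j|\le40\epsilon/w .
\end{equation}

\subsection{The Endpoint $q=2$}

Take $p_1=p_2=p$, $\Sigma_1=\Sigma_2=I$ and $\theta_k=\eta_k=(kh)^{-1/2}$, where $h=\sum_{k\le p}1/k\ge\sqrt n$. The conditions of Assumption A hold with $q=2$ and $s=1/h\to0$. All $|\theta_i\eta_j|$ are at most $1/h=o(\epsilon)$. On the event \eqref{eq:entry}, the sets $B_1$ and $B_2$ are therefore empty for large $n$, and the procedure returns no direction.

\subsection{Unbalanced Dimensions}

Suppose that $B_1$ is selected at the levels $t_{ij}\sqrt{\log p_1/n}$. Take $p_1=n^2$, $p_2=p$, $\Sigma_1=I$ and, with $e_j$ the coordinate vectors,
\[
\theta=e_1,\qquad \eta=\frac{e_1+e_2}{\sqrt2},\qquad \zeta=\frac{e_1-e_2}{\sqrt2},\qquad \Sigma_2^{-1}=I+\zeta\zeta^T .
\]
Assumptions A and B hold with $q=0$ and $s=2$. The statements below hold with probability tending to one.

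By \eqref{eq:entry}, $B_2=\{1,2\}$. Given the $X_l$, the entries $\hat A_{ij}$, $j\ge3$, of row $i$ are independent centered Gaussian variables with variance $n^{-2}\sum_lX_{li}^2$. By the chi-squared bound this variance exceeds $1/(2n)$ for every $i$. Each such entry thus exceeds $\bar c\sqrt{\log p_1/n}$ with probability at least $n^{-C}$. As $n^2(1-n^{-C})^{p-2}\to0$, the set $B_1$ contains every row.

Identify vectors supported on $B_2$ with vectors in $\mathbb R^2$. Given the $Y_l$, the rows $i\ge2$ of $\hat A_{B_1B_2}$ are i.i.d.\ $N(0,S/n)$, where $S$ is the sample second moment matrix of the first two coordinates of $\tilde Y_l$. There are $n^2-1$ such rows, and the first row is bounded. Hence
\[
G=n^{-1}\hat A_{B_1B_2}^T\hat A_{B_1B_2}=S+O_P(n^{-1})=I+\zeta\zeta^T+O_P(n^{-1/2}).
\]
Thus $G\beta^{(0)}=(2+o_P(1))\beta^{(0)}$. Taking the inner product with $\eta$ gives $\eta^T\beta^{(0)}=O_P(n^{-1/2})=o_P(\epsilon)$. By \eqref{eq:entry}, every coordinate of $\hat A\beta^{(0)}$ has magnitude at most $40\sqrt2\,\epsilon/w+o_P(\epsilon)<\gamma_1$. The first thresholding step returns the zero vector, so $\alpha^{(1)}$ does not exist.

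\end{document}
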